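# Approximate ERM in Agnostic Online Learning: A Tight Regret–Oracle Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attias, Hanneke and Ramaswami showed that a Littlestone class of VC dimension $v$ can be learned online, with near-optimal regret, from $O(T^{v+1})$ yes/no consistency queries. We ask how far this exponent can be lowered with a much stronger oracle, which returns a concept whose empirical error is within a factor $1+\alpha$ of the minimum. Let $\alpha=T^{-a}$ for a fixed $0<a<1/2$, and let $N=\alpha^{-v}$. We prove that if the number of calls lies between $T^{5}N^{1/(K+1)}$ and $T^{-5}N^{1/K}$ for an integer $K\ge1$, then the minimax regret is $(K+o(1))\,\alpha T/2$. The optimal tradeoff is therefore a staircase, and we determine the height of each step including its leading constant. In particular, on a fixed polynomial budget, every online learner amplifies the oracle's error by a factor proportional to the VC dimension. The lower bound holds for randomized learners, an oblivious adversary, and a fixed oracle that returns entire concepts. The matching algorithm expands only the heavy nodes of the expert tree and treats light nodes recursively.

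## 1 Introduction

In agnostic online classification, a learner labels a stream of $T$ instances and is compared with the best concept in a class $\mathcal C$. If the class is known, the attainable regret is determined by its Littlestone dimension $d$ [Lit88, BPS09]. In the oracle model of [AAD+23, KS24, AHR25], the class is unknown and can be reached only through an offline solver. The number of calls to that solver is then a second cost.

Attias, Hanneke and Ramaswami [AHR26] bounded this cost in terms of the VC dimension $v$. Their algorithm ADEPT has regret $\tilde O(\sqrt{T2^{O(d)}})$ and asks $O(T^{v+1})$ questions of the form "is this sample realizable?". They also prove a lower bound against exact empirical risk minimization (ERM), but it becomes vacuous beyond about $\sqrt{dT}$ calls. Their results leave open whether the dimension has to appear in the exponent, and what removing it would cost.

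We study this for the oracles that lie between their two. A $(1+\alpha)$-approximate ERM oracle decides realizability for every $\alpha$, and it is exact when $\alpha=0$. In batch learning, one call to it gives the ratio $1+\alpha$, up to sampling error. The ratio is also preserved in online linear optimization [KKL09]. This leads to our question:

> *Does an online classifier inherit the approximation ratio of its oracle, and how many calls does that take?*

With a fixed polynomial number of calls it does not. Inheriting the ratio takes about $\alpha^{-v/2}$ calls, and beating it takes about $\alpha^{-v}$.

**Our Contributions.** Table 1 summarizes the results.

1. **A lower bound at budgets $T^{\Theta(v)}$ (Section 5).** This is the main result. For every $K\ge1$, a learner with at most $T^{-5}\alpha^{-v/K}$ calls has regret at least $(K-o(1))\alpha T/2$. The hard classes have Littlestone dimension at most $2v$.

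2. **A matching algorithm (Section 4).** With $T^{5}\alpha^{-v/K}$ calls, the regret can be brought down to $(K-1+o(1))\alpha T/2$, even against an adaptive adversary.

3. **The limit for ADEPT's exponent (Section 5.1).** For $K=1$ our algorithm needs only consistency queries. It follows that, for regret $T^{1/2+o(1)}$, the exponent $v+1$ can be lowered to $v/2+O(1)$ and no further. Approximate ERM with error $T^{-a}$, for any fixed $a<1/2$, does not change this.

| Number of calls | Minimax regret |
|---|---|
| above $N$ | $o(\alpha T)$ |
| between $N^{1/2}$ and $N$ | $(1+o(1))\,\alpha T/2$ |
| between $N^{1/3}$ and $N^{1/2}$ | $(2+o(1))\,\alpha T/2$ |
| between $N^{1/(K+1)}$ and $N^{1/K}$ | $(K+o(1))\,\alpha T/2$ |

*Table 1: The staircase, for $\alpha=T^{-a}$ and $N=\alpha^{-v}$. Each range excludes a factor $T^5$ at its ends. We do not locate the transitions inside these windows, so the lower bound is informative only when $av\ge5K$.*

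## 2 The Learning Model: Agnostic Online Learning with an Approximate Oracle

We use the protocol of [AHR26]. Let $\mathcal F_{v,d}$ be the family of nonempty classes $\mathcal C\subseteq\{0,1\}^{\mathbb N}$ with VC dimension at most $v$ and Littlestone dimension at most $d$. The learner knows $v,d,T$ and $\alpha$, but not $\mathcal C$. In each round $t\in[T]$:

1. The adversary fixes an example $(x_t,y_t)$ and shows $x_t$.
2. The learner may call the oracle, and then predicts $\hat y_t\in\{0,1\}$, possibly at random.
3. The label $y_t$ is shown.

An *adaptive* adversary sees the transcript of all earlier rounds, including the calls. An *oblivious* adversary fixes the sequence in advance. Computation is free.

For a set $I$ of rounds, $L_I(c)$ is the number of errors of $c$ on $I$. We write $L^*=\min_{c\in\mathcal C}L_{[T]}(c)$ and
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]-L^*.$$
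A *sample* $S$ is a finite sequence of labeled points, with repetitions allowed, and $\mathrm{err}_S(c)$ counts the errors of $c$ on it.

**Definition 2.1 (Oracle Types).** Let $\alpha\ge0$ and $\kappa=1+\alpha$.

- The *weak consistency oracle* [DG24] reports whether some $c\in\mathcal C$ has $\mathrm{err}_S(c)=0$.
- A *$\kappa$-approximate ERM oracle* is a fixed map $\mathcal O$ from samples to $\mathcal C$ such that $\mathrm{err}_S(\mathcal O(S))\le\kappa\min_{c\in\mathcal C}\mathrm{err}_S(c)$ for every $S$. The learner receives the entire concept $\mathcal O(S)$.

One call to the second oracle answers a query to the first. Samples may contain any points and any labels.

Let $\mathrm{Reg}^*_T(\alpha,Q)$ be the minimax expected regret of learners that make at most $Q$ calls. The worst case is taken over $\mathcal C\in\mathcal F_{v,d}$, over $\kappa$-approximate oracles for $\mathcal C$, and over adaptive adversaries. In asymptotic statements $T\to\infty$, while $v,d,K$ and all exponents stay fixed.

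## 3 Background: The Pruned Reduction and Its Cost

The reduction of [BPS09] turns a realizable learner with mistake bound $M$ into a set of experts, one for each guess of where it errs. ADEPT [AHR26] arranges these experts in a tree of label prefixes and discards the prefixes that no concept realizes. By Sauer's lemma, $n$ instances leave at most $(n+1)^v$ prefixes.

**The remaining bottleneck.** Every surviving prefix is extended, however small its weight. The cost is thus proportional to the Sauer bound.

**Bypassing it.** One approximate ERM call estimates the loss of the best concept below a prefix, so a light prefix can be scored without being extended. If such a prefix is selected for prediction, we learn its subclass recursively. Each level of recursion loses a factor $\kappa$. Section 5 shows that these losses are unavoidable.

## 4 Lazy Expansion of the Expert Tree

**Algorithm Overview.** The algorithm has a depth parameter $K$ and a sample size $n$. By padding, assume $T=m^J$ with $m=2^J$. An interval of length $m^j$ is divided into $m$ consecutive *blocks* of equal length. Predictions are probabilities in $[0,1]$, with absolute loss.

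Each invocation works with a nonempty subclass $\mathcal H$, specified by labeled points, and keeps a list of past instances called *anchors*. A *node* $u$ is a labeling of an initial segment of this list. It is *complete* if it labels the whole list. Let $\mathcal H_u$ be the set of concepts in $\mathcal H$ that agree with $u$. Let $f_u$ be the predictor obtained by training on $u$ a realizable base learner with mistake bound $M=2^{O(d)}$ (Appendix B). Set
$$W=\Big\lceil\big(T^2(Kmn+1)^v\big)^{1/K}\Big\rceil,\qquad \epsilon=\frac{2\ln T}{n},\qquad \Gamma=(M+1)(\ln T+2),$$
$$R_{r,j}=(\Gamma+2)^j\,m^{(r+1)/2}\,\big(m^{j/2}+\epsilon m^j\big).$$

> **Algorithm 1: $\mathrm{Learn}(r,\mathcal H,I)$.** The first invocation is $\mathrm{Learn}(K-1,\mathcal C,[T])$.
>
> If $|I|=1$, predict $0$. Otherwise let $|I|=m^j$ and $R'=R_{r,j-1}$. Start with no anchors, and with a *frontier* consisting of the empty node with weight $1$. For each block $B$ of $I$, in order:
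>
> 1. **Expand.** While some incomplete frontier node $u$ has at least a $1/W$ fraction of the total weight, replace it by those of its two one-label extensions that are realizable in $\mathcal H$. A sole extension inherits the weight of $u$. If there are two, the one that agrees with $f_u$ gets a $1-1/T$ share and the other gets a $1/T$ share.
> 2. **Draw.** Draw a frontier node $U_B$ from the normalized weights $p_B$.
> 3. **Predict.** Run two predictors on $B$ and combine them by Hedge. The *baseline* is $\mathrm{Learn}(r,\mathcal H,B)$. The *challenger* is:
>    - $f_{U_B}$, if $U_B$ is complete;
>    - $\mathrm{Learn}(r-1,\mathcal H_{U_B},B)$, if $U_B$ is incomplete and $r\ge1$;
>    - the constant $0$ otherwise. We call this case an *overflow*.
> 4. **Score.** Let $\ell_B$ be the baseline's loss on $B$. For each frontier node $u$, let $e_B(u)$ be:
>    - $L_B(f_u)$, if $u$ is complete;
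>    - $\kappa^{r-1}L_B(\hat c_u)$, if $u$ is incomplete and $r\ge1$, where $\hat c_u$ is a $\kappa$-approximate minimizer of $L_B$ over $\mathcal H_u$;
>    - $0$ otherwise.
>
>    Let $g_B(u)$ be $\ell_B-e_B(u)$ clipped to $[0,R']$. Multiply the weight of $u$ by $\exp\big(g_B(u)/(R'\sqrt m)\big)$.
> 5. **Add anchors.** Append the instances of $n$ independent uniformly random rounds of $B$.

**Theorem 4.1 (Mistakes and Oracle Calls).** *Fix $v,d$ and $K\ge1$. For every $\alpha\ge0$ and every integer $1\le n\le\sqrt T$, there is a learner that makes at most $T^{4+o(1)}n^{1+v/K}$ calls to a $\kappa$-approximate ERM oracle and has the following guarantee. For every $\mathcal C\in\mathcal F_{v,d}$ and every adaptive adversary,*
$$\mathbb E\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]\le\mathbb E\min\Big\{\kappa^{K-1}L^*,\frac T2\Big\}+T^{o(1)}\Big(\sqrt T+\frac Tn\Big).$$
*In particular, $\mathbb E\,\mathrm{Reg}_T\le(K-1)\alpha T/2+T^{o(1)}(\sqrt T+T/n)$. For $K=1$, a weak consistency oracle suffices.*

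The full proof is in Appendix C.

**Proof sketch.** An incomplete node is drawn with probability below $1/W$, so any given chain of $K$ nested incomplete nodes has probability below $W^{-K}$. Distinct chains force distinct labelings of $Kmn$ anchors. Sauer's lemma therefore makes overflow unlikely, and the factor $\kappa$ is paid at most $K-1$ times. The baseline limits the scores to $[0,R']$, so Hedge over $m$ blocks costs about $R'\sqrt m$. This preserves square-root growth from one time scale to the next. ∎

## 5 Lower Bounds for Approximate ERM Oracles

We now show that no learner can avoid the accumulation of error in Theorem 4.1.

**Theorem 5.1 (Main Theorem: Amplification of the Oracle's Error).** *Fix $0<a\le1/2$ and integers $v,K\ge1$ with $av\ge5K$, and let $\alpha=T^{-a}$. Consider any randomized learner that makes at most $T^{av/K-5}$ calls. There are a class $\mathcal C\in\mathcal F_{v,2v}$, a $(1+\alpha)$-approximate ERM oracle for $\mathcal C$, and a fixed sequence of $T$ examples on which*
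$$\mathbb E\,\mathrm{Reg}_T\ge(K-o(1))\,\frac{\alpha T}{2}.$$

The bound also applies to oracles with additive error $\alpha|S|$, since that guarantee is weaker. Some inexactness is needed to force $v$ into the exponent. Indeed, Theorem 4.1 with $\alpha=0$ and $K=v$ gives regret $T^{1/2+o(1)}$ from $T^{5+o(1)}$ calls. The full proof of Theorem 5.1 is in Appendix D.

**Proof sketch.** The labels are fair coins, and the concepts are sparse random sets. Each concept has a *tier* $j\in\{0,\dots,K\}$ and an *expiry time*. Before its expiry time, it contains each positive example with an extra probability of about $j\alpha$. Afterwards it is independent of the labels. The target has tier $K$ and never expires. Each tier is much larger than the one above it.

In round $t$, the oracle tries to answer with a concept that has already expired. An unexpired concept $h$ of tier $j$ could make that answer invalid. However, randomly deleting a few points turns $h$ into a fresh sample from the expired part of tier $j-1$. With noticeable probability, this raises its error by a factor of at most $1+\alpha$. Tier $j-1$ is so large that a fresh sample almost never wins one of the learner's queries, so $h$ almost never invalidates an answer.

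The oracle can thus stay one tier behind the optimum without revealing the current label. The learner makes $T/2$ mistakes in expectation, while the target makes about $T/2-K\alpha T/2$. ∎

### 5.1 The Resulting Tradeoff

**Corollary 5.2 (The Staircase).** *Fix $0<a<1/2$, $v\ge1$, $d\ge2v$ and $q>5$, and let $\alpha=T^{-a}$. Then*
$$\Big\lfloor\frac{av}{q+5}\Big\rfloor-o(1)\;\le\;\frac{\mathrm{Reg}^*_T(\alpha,T^q)}{\alpha T/2}\;\le\;\Big\lceil\frac{av}{q-5}\Big\rceil-1+o(1).$$
*In particular, if $\frac{av}{K+1}+5\le q\le\frac{av}K-5$ for an integer $K\ge1$, then $\mathrm{Reg}^*_T(\alpha,T^q)=(K+o(1))\,\alpha T/2$.*

**Proof.** The first inequality is Theorem 5.1 with $K=\lfloor av/(q+5)\rfloor$, and it is trivial if this number is $0$. For the second, fix $\zeta>0$ with $a+\zeta<1/2$ and $\zeta v<1/4$. Apply Theorem 4.1 with $K=\lceil av/(q-5)\rceil$ and $n=\lceil T^{a+\zeta}\rceil$. The additive term is $o(\alpha T)$, and the number of calls is at most $T^{av/K+4.75+o(1)}\le T^q$. ∎

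**Corollary 5.3 (The Exponent for Near-Optimal Regret).** *Let $v>10$ and $d\ge2v$. Regret $T^{1/2+o(1)}$ on $\mathcal F_{v,d}$ is attainable with $O(T^{v/2+5})$ weak consistency queries. It requires $T^{v/2-5-o(1)}$ calls, even to a $(1+T^{-a})$-approximate ERM oracle with any fixed $a<1/2$.*

**Proof.** For the upper bound, use Theorem 4.1 with $K=1$ and $n=\lfloor\sqrt T\rfloor$. For the lower bound, use Theorem 5.1 with $K=1$ and an exponent $a'\in(a,1/2)$ arbitrarily close to $1/2$. The oracle it provides is also $(1+T^{-a})$-approximate. ∎

## References

- [AAD+23] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT 2023.
- [AHR25] I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.
- [AHR26] I. Attias, S. Hanneke, A. Ramaswami. Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
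- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- [DG24] C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? COLT 2024.
- [Gar17] D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS 2017.
- [HHLL18] E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS 2018.
- [HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- [KKL09] S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.
- [KS24] A. Kozachinskiy, T. Steifer. Simple online learning with consistent oracle. COLT 2024.
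- [Li26] X. Li. An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- [PR23] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
- [PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.
- [VSGR26] S. Voitovych, A. Shetty, N. Golowich, A. Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.
- [Wu26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.

## A Additional Related Work

**Approximation Oracles.** Kakade, Kalai and Ligett [KKL09] convert an approximation algorithm for a linear problem into an online algorithm with the same ratio. Later work reduces the number of calls [Gar17, HHLL18]. The additive terms in these results depend on the geometry of the ambient linear space. For an unknown concept class, that space has one coordinate per domain point, and our hard domains have far more than $T$ points. These results are therefore consistent with Theorem 5.1.

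**Oracle Lower Bounds.** The idea of an oracle that returns experts who were good in the past but are useless in the future goes back to Hazan and Koren [HK16]. Adversarially chosen ERM answers also drive the lower bounds of [KS24, AHR25, AHR26]. In [VSGR26], the number of ERM calls is shown to be exponential in the VC dimension, in a regime where that dimension grows with the horizon. Realizable transductive problems are studied in [Li26, Wu26]. In Theorem 5.1 both dimensions are constant. Its new ingredient is the hierarchy of tiers, which lets the same slack $\alpha$ be used $K$ times.

**Algorithmic Ingredients.** The pruned prefix tree comes from [AHR26]. Building experts from the labelings of a small sample is the approach of [HKLM22]. Clipping scores against a baseline that runs on a shorter time scale is the bootstrapping idea of Peng and Zhang [PZ23]; see also [PR23]. We add the weight threshold for expansion and the resulting bound on the recursion depth.

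## B Additional Preliminaries

The VC dimension of $\mathcal C$ is the largest size of a set on which $\mathcal C$ realizes every labeling. Its Littlestone dimension equals the best mistake bound, on realizable sequences, of a deterministic learner that knows $\mathcal C$ [Lit88]. We use the following known facts.

- **Sauer's lemma.** A class of VC dimension at most $v$ induces at most $(k+1)^v$ labelings of $k$ points.
- **Halving** [Lit88]. A known class of $k$ concepts can be learned with at most $\log_2k$ mistakes.
- **Two experts** [CL06, Theorem 2.2]. Over $k$ rounds, Hedge on two predictors has loss at most that of the better one plus $\sqrt k$.
- **Base learner** [AHR25, Theorem 3.3 and its corollary, building on AAD+23 and KS24]. For classes of Littlestone dimension at most $d$, some deterministic learner makes at most $M=2^{O(d)}$ mistakes on realizable sequences. It uses $2^{O(d)}k$ weak consistency queries in $k$ rounds.

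We run the base learner conservatively, retaining an example only when it errs on it. On a realizable sequence it retains at most $M$ examples, and its predictor changes only after a mistake. Evaluating $f_u$ at a point therefore costs $O_d(1)$ queries.

The concept $\hat c_u$ in Step 4 costs one call. Submit the examples of $B$, together with more than $\kappa|B|$ copies of each labeled point that defines the nonempty class $\mathcal H_u$. The answer has error at most $\kappa\min_{c\in\mathcal H_u}L_B(c)\le\kappa|B|$, so it lies in $\mathcal H_u$.

## C Proofs for Section 4

First fix the class, the oracle and an oblivious sequence. Rounding the horizon up to the form $2^{J^2}$ multiplies it by $T^{o(1)}$. For the analysis, fill the extra rounds with examples labeled by an optimal concept, which leaves $L^*$ unchanged. Note that $m=2^J$ and $(\Gamma+2)^J$ are both $T^{o(1)}$, and that $mn\le T$ for large $T$.

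The *address* of an invocation lists the steps that lead to it. Each step specifies a block and a role, baseline or challenger. The address determines $r$ and $I$. Give every possible address its own independent randomness: its anchor rounds, and one uniform variable per block for Step 2. The number of pairs of an address and one of its blocks is at most
$$\sum_{i<J}(2m)^im\le2^JT.$$
The subclass passed to an invocation is independent of the randomness at and below its address.

**Lemma C.1 (Overflow Is Rare).** *The probability that some overflow occurs is at most $2^J/T$.*

**Proof.** Fix an address with $r=0$ and one of its blocks. The address contains exactly $K-1$ challenger steps. An overflow in this block requires $K$ specific draws to return incomplete nodes: the draws at those steps, and the draw for the block itself.

Condition on all randomness except the $K$ uniform variables for these draws. This fixes the at most $Kmn$ anchors of the $K$ invocations involved. The frontier and weights at each of the $K$ draws are now determined by the outcomes of the earlier ones. After Step 1, every incomplete node has probability below $1/W$. So each sequence of $K$ incomplete outcomes has probability at most $W^{-K}$.

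Every such sequence is consistent with some concept, since all frontier nodes are realizable. Two distinct sequences first differ at two nodes of the same frontier. Neither of these nodes is a prefix of the other, so they disagree on an anchor. By Sauer's lemma there are at most $(Kmn+1)^v$ sequences, and their total probability is at most $T^{-2}$. A union bound over addresses and blocks finishes the proof. ∎

For an invocation $\mathrm{Learn}(r,\mathcal H,I)$ with $|I|>1$, fix a minimizer $c$ of $L_I$ over $\mathcal H$. Let $u_B$ be the unique frontier node consistent with $c$ after Step 1 of block $B$. Let $f^B$ be the base predictor trained on the anchors from all earlier blocks, labeled by $c$. If $u_B$ is complete, then $f_{u_B}=f^B$. Call $B$ *exceptional* if $f^B$ and $c$ disagree on more than $\epsilon|B|$ of its rounds.

**Lemma C.2 (Tracking the Comparator).** *With probability at least $1-2^{J+1}/T$, every invocation with $|I|>1$ has at most $M$ exceptional blocks and satisfies*
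$$\sum_Bg_B(U_B)\ge\sum_Bg_B(u_B)-R'\sqrt m\,\big(M\ln T+2+\sqrt{\ln T}\big).$$

**Proof.** The anchors of a block $B$ are independent of $c$ and $f^B$. If $B$ is exceptional, they miss all disagreements with probability at most $e^{-\epsilon n}=T^{-2}$. When they do hit a disagreement, the conservative base learner errs on at least one of them. This can happen in at most $M$ blocks.

Expansion preserves the total weight. By Hoeffding's lemma, Step 4 multiplies the total weight by at most
$$\exp\Big(\frac{\langle p_B,g_B\rangle}{R'\sqrt m}+\frac1{8m}\Big).$$
Along the path of $c$, the shares received in Step 1 have product at least $T^{-M}(1-1/T)^{mn}\ge T^{-M}/4$. Comparing the final weight of this path with the final total weight gives
$$\sum_Bg_B(u_B)-\sum_B\langle p_B,g_B\rangle\le R'\sqrt m\,(M\ln T+2).$$

Given the earlier blocks and the baseline's randomness on $B$, both $p_B$ and $g_B$ are fixed, and $U_B$ has law $p_B$. By the Azuma–Hoeffding inequality,
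$$\sum_Bg_B(U_B)\ge\sum_B\langle p_B,g_B\rangle-R'\sqrt{m\ln T}$$
except with probability $T^{-2}$. Now take a union bound over addresses and blocks. ∎

**Lemma C.3 (Loss of an Invocation).** *Suppose that no overflow occurs and that the event of Lemma C.2 holds. Then every invocation with $|I|=m^j$ has loss at most $\kappa^r\min_{c\in\mathcal H}L_I(c)+R_{r,j}$.*

**Proof.** We use induction on $j$. The case $j=0$ holds because $R_{r,0}\ge1$. Let $j\ge1$, and put $R''=R_{r-1,j-1}$ if $r\ge1$ and $R''=0$ otherwise.

By induction, the challenger's loss on $B$ is at most $e_B(U_B)+R''$. The definition of clipping gives
$$\min\{\ell_B,e_B(u)\}\le\ell_B-g_B(u)\le\max\{e_B(u),\ \ell_B-R'\}.\tag{1}$$
By the left inequality, the combined loss on $B$ is at most $\ell_B-g_B(U_B)+R''+\sqrt{|B|}$.

Induction also gives $\ell_B\le\kappa^rL_B(c)+R'$. If $u_B$ is incomplete, then $e_B(u_B)\le\kappa^rL_B(c)$. If $u_B$ is complete and $B$ is not exceptional, then $e_B(u_B)\le L_B(c)+\epsilon|B|$. Use $g_B\ge0$ on the exceptional blocks, and the right inequality of (1) on the others. This yields
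$$\sum_B\big(\ell_B-g_B(u_B)\big)\le\kappa^rL_I(c)+\epsilon m^j+MR'.$$
Together with Lemma C.2, the loss on $I$ exceeds $\kappa^rL_I(c)$ by at most
$$\Gamma\sqrt m\,R'+mR''+\big(m^{(j+1)/2}+\epsilon m^j\big).$$
Let $\phi_j=m^{j/2}+\epsilon m^j$, so that $\sqrt m\,\phi_{j-1}\le\phi_j$. The three terms are then at most $\Gamma$, $1$ and $1$ times $(\Gamma+2)^{j-1}m^{(r+1)/2}\phi_j$, respectively. Their sum is at most $R_{r,j}$. ∎

**Lemma C.4 (Number of Calls).** *Algorithm 1 always makes at most $T^{3+o(1)}n^{1+v/K}$ calls.*

**Proof.** Within one execution of Step 1, the expanded nodes of a given length carry disjoint parts of the weight, so there are at most $W$ of them. An invocation thus performs at most $m^2nW$ expansions, and its frontier has at most $1+m^2nW$ nodes. An expansion costs $O_d(1)$ calls, and scoring a node on $B$ costs $O_d(|B|)$ calls. The lengths of all invocations sum to at most $2^{J+1}T$. The total is therefore $T^{1+o(1)}nW$, and $W\le T^{2+o(1)}n^{v/K}$. ∎

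**Proof of Theorem 4.1.** By Lemmas C.1–C.3, the expected loss on every fixed sequence is at most
$$\kappa^{K-1}L^*+R_{K-1,J}+3\cdot2^J=\kappa^{K-1}L^*+T^{o(1)}(\sqrt T+T/n).$$
Combine the output with the constant prediction $1/2$ by Hedge over the original horizon. This gives the stated bound for every fixed sequence.

For an adaptive adversary we use a standard device (compare [CL06, Lemma 4.1]). In each round, rerun the learner on the whole history with fresh randomness, and predict according to its last output. Given the transcript and $(x_t,y_t)$, the expected loss in round $t$ equals that of the original learner on the fixed sequence $(x_i,y_i)_{i\le t}$. The sum of these quantities obeys the bound for every sequence, and hence for the realized one. Rerunning multiplies the number of calls by at most $T$.

The regret bound follows from
$$\min\{\kappa^{K-1}L^*,T/2\}-L^*\le(1-\kappa^{1-K})\,T/2\le(K-1)\alpha T/2.$$
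If $K=1$, then $r=0$ throughout, and only consistency queries are made. ∎

## D Proof of Theorem 5.1

Let $Q=\lfloor T^{av/K-5}\rfloor$, $s=v-3$ and $\Lambda=\ln T$. Set
$$\delta=\frac1\Lambda,\qquad\beta=(1-3\delta)\alpha,\qquad\rho=\alpha\Lambda^5,\qquad G=\lfloor T^{as/K}\rfloor.$$
The assumptions give $s\ge7$ and $as\ge3$. We take $T$ large, so that in particular $G\ge QT^3$.

The domain is $X=[T]\times[G]$, viewed as a subset of $\mathbb N$. Concepts are subsets of $X$, and the oracle ignores query points outside $X$. Such points add the same error to every concept, so ignoring them preserves the approximation guarantee.

**The sequence.** Independently for each $t$, draw $x_t$ uniformly from $\{t\}\times[G]$, and let $y_t$ be an independent fair bit. Put $P_i=\{x_t:t<i,\ y_t=1\}$.

**The class.** Let $\mu_{j,i}$ be the law of a random set that contains each point of $P_i$ with probability $\rho+j\beta$ and each other point with probability $\rho$, independently. We call $j$ the *tier* and $i$ the *expiry time*. Given the sequence, draw the following *members* independently:

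- a group $\mathcal C_0$ of $G^K$ members of tier $0$, whose law does not depend on $i$;
- for $1\le j<K$ and $i\in[T]$, a group $\mathcal C_{j,i}$ of $G^{K-j}$ members from $\mu_{j,i}$;
- one target $c^*$ from $\mu_{K,T+1}$.

The class $\mathcal C$ consists of all these members, of which there are at most $2G^K\le2T^{as}$. Write $\mathcal C_{0,i}=\mathcal C_0$, and let $\mathcal V_t$ be the union of the groups $\mathcal C_{j,i}$ with $j<K$ and $i\le t$. Note that $\mathcal V_t$ is generated from the examples before round $t$ and from independent randomness.

**The oracle.** For a sample $S$, let the *weight* $w(x)$ be the number of occurrences of $(x,1)$. The *$S$-order* lists $X$ by decreasing weight, with ties broken in a fixed way. Its first $T^2$ points form the *head* of $S$. Let $\tau(S)$ be the largest $t$ such that $x_t$ is in the head, or $1$ if there is none.

Rank concepts by $\mathrm{err}_S$, breaking ties lexicographically. The *proposal* for $S$ is the best concept $u$ in $\mathcal V_{\tau(S)}$. A concept $h$ *refutes* $u$ if $\kappa\,\mathrm{err}_S(h)<\mathrm{err}_S(u)$. The oracle returns the best concept of $\mathcal C$ if that concept refutes the proposal, and it returns the proposal otherwise. For every outcome of the construction, this is a fixed and valid $\kappa$-approximate ERM oracle.

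**Lemma D.1 (Dimensions).** *With probability $1-o(\alpha)$, we have $\mathcal C\in\mathcal F_{v,2v}$.*

**Proof.** Condition on the sequence. All memberships are then independent, and each has probability at most $2\rho$. With $\xi=T^{-2a/3}$, we have
$$2T^{as}(2\rho)^{s+1}\le\xi,\qquad|X|\le T^{1+as}\le\xi^{-2s}.$$
So for any $k$ given sets of size $s+1$, the probability that they are contained in $k$ distinct members, one each, is at most $\xi^k$.

If a set of $s+4=v+1$ points is shattered, then each of its $\binom{s+4}3$ subsets of size $s+1$ is the trace of a different member. The probability that such a set exists is at most
$$|X|^{s+4}\,\xi^{\binom{s+4}3}\le\xi^{(s+4)(s-1)(s-6)/6}\le\xi^2.$$

Similarly, with $k=2s(s+1)+2$, the probability that some $s+1$ points lie in $k$ distinct members is at most $|X|^{s+1}\xi^k\le\xi^2$. Suppose that no such points exist. A learner that knows $\mathcal C$ can predict $0$ on new points until it has seen $s+1$ distinct positive points, and then run Halving. It makes at most $s+1+\log_2k\le2v$ mistakes. Finally, $\xi^2=o(\alpha)$. ∎

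Let $b=\lceil\Lambda^3\rceil$ and $\lambda=(1+\delta)\rho$. Call $h$ *spread* for $S$ if every prefix of the $S$-order, with $k$ points in $h$ and $z$ points outside $h$, satisfies $k\le b+\lambda z$.

For $1\le j\le K$ and $\tau<i$, the *$(j,i,\tau)$-thinning* of a set $h$ is obtained by independently deleting

- each point of $h\cap P_\tau$ with probability $\beta/(\rho+j\beta)$, and
- each point of $h\cap(P_i\setminus P_\tau)$ with probability $j\beta/(\rho+j\beta)$.

If $h$ has law $\mu_{j,i}$, then its thinning has law $\mu_{j-1,\tau}$.

**Lemma D.2 (Dropping One Tier).** *Fix the sequence and a sample $S$.*

1. *A set drawn from any $\mu_{j,i}$ is spread for $S$, except with probability at most $e^{-\Lambda^2/2}$.*
2. *Let $h$ be spread for $S$, let $\tau=\tau(S)<i$, and let $g$ be the $(j,i,\tau)$-thinning of $h$. Then $\mathrm{err}_S(g)\le\kappa\,\mathrm{err}_S(h)$ with probability at least $\delta/2$.*

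**Proof.** (1) Walk along the $S$-order, stepping by $+1$ at points of $h$ and by $-\lambda$ at other points. Each step is $+1$ with some probability $p\le\rho+K\beta=\rho(1+o(\delta))$. For $\eta=\delta/2$,
$$p(e^\eta-1)\le\rho\eta\big(1+\delta/2+o(\delta)\big),\qquad(1-p)(1-e^{-\eta\lambda})\ge\rho\eta\big(1+\delta-o(\delta)\big).$$
Hence the exponential of $\eta$ times the walk is a supermartingale. By the maximal inequality, the walk exceeds $b$ with probability at most $e^{-\eta b}\le e^{-\Lambda^2/2}$.

(2) Write $E=\mathrm{err}_S(h)$, so that $E\ge\sum_{x\notin h}w(x)$. Deleting a point $x$ raises the error by at most $w(x)$. Call $x_\tau$ and the first $b$ points of $h$ in the $S$-order *protected*. Every point that can be deleted is of one of the following three kinds.

*Protected points.* The probability that any of them is deleted is at most $(b+1)K\beta/\rho=O(\Lambda^{-2})$.

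*Points $x_t$ with $t>\tau$.* These lie outside the head. Since $h$ is spread, the head has at least $(T^2-b)/(1+\lambda)\ge T^2/2$ points outside $h$. Each of those has weight at least $w(x_t)$, so $w(x_t)\le2E/T^2$. The total weight of this kind is at most $2E/T\le\delta\alpha E$.

*Unprotected points of $h\cap P_\tau$.* In every prefix, the number of unprotected points of $h$ is at most $\lambda$ times the number of points outside $h$. Sum this inequality over the prefixes $\{x:w(x)\ge\theta\}$ for $\theta=1,2,\dots$. It follows that the unprotected points of $h$ have total weight at most $\lambda E$. The expected deleted weight of this kind is therefore at most
$$(\beta/\rho)\lambda E\le(1-2\delta)\alpha E.$$
By Markov's inequality, the deleted weight is at most $(1-\delta)\alpha E$ with probability at least $\delta$. This holds also when $E=0$.

Altogether, the error rises by at most $\alpha E$ with probability at least $\delta-O(\Lambda^{-2})\ge\delta/2$. ∎

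**The simulated run.** We may assume that the learner is defined on every transcript and never makes more than $Q$ calls. By postponing calls, we may also assume that each one is made between seeing some $x_t$ and predicting $\hat y_t$.

In the *simulated run*, a call $S$ in round $t$ is answered as follows. Let $\tau_t(S)$ be the largest $i\le t$ such that $x_i$ is in the head of $S$, or $1$ if there is none. The proposal is the best concept of $\mathcal V_{\tau_t(S)}$. If the best previously returned concept refutes the proposal, that concept is returned. Otherwise the proposal is returned.

In this run, everything the learner sees before predicting $\hat y_t$ is a function of its coins, $x_1,\dots,x_t$, $y_1,\dots,y_{t-1}$ and $\mathcal V_1,\dots,\mathcal V_t$. It is therefore independent of $y_t$ and of $x_{t+1},\dots,x_T$.

**Lemma D.3 (The Simulation Is Faithful).** *With the same coins, the real and simulated runs coincide except with probability $O(\Lambda/T)$.*

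**Proof.** The two runs coincide unless one of the following happens in the simulated run.

- **(F1)** Some call $S$ in some round $t$ has $\tau_t(S)\ne\tau(S)$.
- **(F2)** Some call has $\tau_t(S)=\tau(S)$, and its proposal is refuted by a member that has not been returned before.

Event (F1) requires a future instance to lie in the head of a call. By the independence noted above, its probability is at most $QT^2/G\le1/T$.

For (F2), fix $\tau\in[T]$ and a member $h$, identified by its position in the construction. Consider calls with $\tau_t(S)=\tau(S)=\tau$. Members of $\mathcal V_\tau$ cannot refute the proposals of these calls, so we may assume that $h$ has tier $j\ge1$ and expiry time $i>\tau$. Condition on the sequence and on the learner's coins.

*Removing $h$.* Consider the simulated run with the member $h$ removed. It has the same calls and answers as the original simulated run until $h$ is first returned. Indeed, the removal can change a proposal only if that proposal was $h$. If $h$ was proposed but not returned, then an earlier answer refuted it, and that answer also refutes the new proposal, whose error is no smaller.

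A proposal refuted by $h$ differs from $h$, so the removal leaves it unchanged. Hence, if $h$ witnesses (F2) at index $\tau$, then in the run without $h$ it refutes the proposal of some call with $\tau_t(S)=\tau(S)=\tau$. That run is independent of $h$. By Lemma D.2(1), $h$ is spread for all of its calls except with probability $Qe^{-\Lambda^2/2}$. Let $A$ be the event that, in the run without $h$, the set $h$ is spread for all calls and refutes such a proposal.

*Thinning $h$.* Let $g$ be the $(j,i,\tau)$-thinning of $h$, made with fresh randomness. Say that a call *uses* a group if the group is part of $\mathcal V_{\tau_t(S)}$. Let $A'$ be the event that, in the run without $h$, the set $g$ ranks strictly ahead of the proposal of some call that uses $\mathcal C_{j-1,\tau}$. On $A$, apply Lemma D.2(2) to the first call that witnesses $A$. This gives
$$\Pr(A')\ge(\delta/2)\Pr(A).$$

*Inserting $g$.* The set $g$ has law $\mu_{j-1,\tau}$ and is independent of all members other than $h$. Add it to the group $\mathcal C_{j-1,\tau}$, keeping $h$ removed. On $A'$, the resulting run is unchanged up to the first call that witnesses $A'$. At that call, $g$ ranks strictly ahead of every other member of its group.

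In any run, at most $Q$ members of the group rank strictly first in it at some call. The $G^{K-j+1}+1$ members of the enlarged group are independent and identically distributed, and the run does not depend on their order. By symmetry,
$$\Pr(A')\le Q/G^{K-j+1}.$$

Thus $\Pr(A)\le2\Lambda Q/G^{K-j+1}$. There are at most $TG^{K-j}$ members of tier $j$, and there are $T$ values of $\tau$. A union bound gives
$$\Pr(\mathrm{F2})\le\frac{2K\Lambda QT^2}{G}+2G^KTQ\,e^{-\Lambda^2/2}=O(\Lambda/T).\qquad∎$$

**Proof of Theorem 5.1.** In the simulated run, $\hat y_t$ is independent of the fair bit $y_t$, so the expected number of mistakes is $T/2$. By Lemma D.3, the expected number of mistakes in the real run is at least $T/2-O(\Lambda)$. The target satisfies
$$\mathbb E\,L_{[T]}(c^*)=\frac T2(1-\rho-K\beta)+\frac T2\rho=\frac T2-\frac{K\beta T}2.$$
Averaged over the construction, the expected regret is therefore at least $K\beta T/2-O(\Lambda)$.

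By Lemma D.1, outcomes with $\mathcal C\notin\mathcal F_{v,2v}$ contribute at most $o(\alpha T)$ to this average. Since $\beta=(1-o(1))\alpha$, some outcome with $\mathcal C\in\mathcal F_{v,2v}$ has expected regret at least $(K-o(1))\alpha T/2$ over the learner's coins. This outcome fixes the class, the oracle and the sequence. ∎
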